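\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Approximate gradients for soft $K$-means by averaging twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks that contain a clustering layer need gradients of its output.
A cheap way to approximate them is to differentiate only the last soft
$K$-means update. Wilder, Ewing, Dilkina and Tambe justified this shortcut by
showing that the Jacobian of the update is exponentially small for balanced,
well-separated clusters. Their proof computes that Jacobian and estimates each
entry, using the derivative of the softmax and a concentration lemma. We give a
proof that needs none of these steps. Both halves of the update are weighted
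averages, and the result follows from two applications of one elementary
inequality. The argument also lowers the factor $2K^2$ in their bound to
$4(K-1)$. It uses the same normalization as the original proof, and we show that
this normalization cannot be omitted.
\end{abstract}

\section{Introduction}

Many learned systems contain a layer whose output is the fixed point of an
iteration. One example is \textsc{ClusterNet}, due to Wilder, Ewing, Dilkina and
Tambe \cite{wilder}, which solves graph optimization problems by running soft
$K$-means on node embeddings. Exact backpropagation through such a layer requires
solving a linear system. \textsc{ClusterNet} replaces the matrix of this system
by the identity, and the main theoretical result of \cite{wilder}, its
Proposition~1, bounds the difference between the two.

The original proof begins with a closed form for the matrix. It then
differentiates the softmax, which produces two cases. Both cases are controlled
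by a lemma stating that each assignment concentrates on one cluster, derived from
an inequality of Titsias \cite{titsias}. The resulting estimates are summed entry
by entry, and a Neumann series finishes the argument.

We take a shorter route. Each center is a weighted average of data points, and
each soft assignment is a weighted average of the standard basis vectors. An
average moves slowly when its weights change slowly relative to their total.
Using this fact once for the assignments and once for the centers gives the
result. Separation is needed only in the first use, and balance only in the
second.

This note contributes three things. The first and main one is the proof, which is
given in full in Appendix~\ref{app:main} and invokes no outside result. The
second is the improved dependence on the number of clusters that comes out of it.
The third is an example showing that a derivative bound, which \cite{wilder} uses
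in the proof but does not display in the statement, must be read as part of the
hypotheses.

\section{Related work}

The closest work is \cite{wilder}, which supplies the statement and the only
earlier proof of it that we know. We keep its plan of bounding the operator
1-norm one column at a time. The same approximation was later studied for general
fixed-point layers as Jacobian-free backpropagation \cite{fung} and one-step
differentiation \cite{bolte}, and was applied to network quantization
\cite{jaffe}. The general guarantees in \cite{fung,bolte} assume a contraction
factor, whereas the task here is to derive one from the geometry of the clusters.

Another line of work shows that separation makes softmax-based iterations well
behaved. Ma, Xu and Jordan \cite{ma} relate the convergence rate of EM to the
overlap of a Gaussian mixture. Ramsauer et al.\ \cite{ramsauer} bound the
Jacobian of the modern Hopfield update near a separated pattern. For squared
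Euclidean distances, Felix Arredondo et al.\ \cite{felix} show that a margin
makes the soft $K$-means update exponentially close to the hard one. The exact
column norms of the softmax Jacobian are also known (see Nair \cite{nair}). They
could be used to tighten the calculation in \cite{wilder}, but that route still
needs both the softmax Jacobian and a concentration estimate.

Finally, our two ingredients are standard. The sensitivity of an average to its
weights is folklore; versions of it appear in the stability theory of Bayesian
posteriors \cite{sprungk} and in the approximation of attention
\cite[Lemma~2.5]{huang}. Subtracting the largest score before exponentiating is
the usual way to evaluate a softmax numerically \cite{blanchard}. What we add is
the observation that, after this subtraction, the averaging inequality alone
proves the guarantee.

\section{Setting}

We are given points $x_1,\dots,x_n\in\mathbb{R}^p$ with $\|x_j\|_1\le1$, centers
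$\mu=(\mu_1,\dots,\mu_K)\in\mathbb{R}^{Kp}$, and an inverse temperature
$\beta>0$. We write $d_{ji}=d(x_j,\mu_i)$ for the dissimilarity between a point
and a center, which is denoted $\|x_j-\mu_i\|$ in \cite{wilder}. Superscripts
index coordinates, and $e_i$ is a standard basis vector. For a matrix,
$\|\cdot\|_1$ is the operator 1-norm, that is, the largest $\ell_1$ norm of a
column.

Let $L$ bound the partial derivatives of $d$ at the given centers:
\begin{align}\label{eq:L}
\left|\frac{\partial d_{jk}}{\partial\mu_k^\ell}\right|\le L
\qquad\text{for all } j,k,\ell.
\end{align}
\emph{The setting of \cite{wilder} is $L=1$.} This normalization appears in
Appendix~A.2 of that paper as $|\partial s_{jk}/\partial\mu_k^\ell|\le\beta$,
where $s_{jk}=-\beta d_{jk}$. It holds for $d(x,y)=-\langle x,y\rangle$, and for
every $\ell_s$ distance ($1\le s\le\infty$) wherever the derivatives exist. We
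discuss cosine similarity in Section~\ref{sec:norm}, and points where a norm is
not differentiable in Appendix~\ref{app:ext}.

\section{Approach: averaging twice}

We first recall the clustering layer. We then state the guarantee for its
backward pass and examine the role of \eqref{eq:L}.

\subsection{Forward pass}

One soft $K$-means update computes assignments $r_j=(r_{j1},\dots,r_{jK})$ and
then new centers $T=(T_1,\dots,T_K)$:
\begin{align}\label{eq:update}
r_{ji}=\frac{\exp(-\beta d_{ji})}{\sum_k\exp(-\beta d_{jk})},
\qquad
T_i=\frac{\sum_j r_{ji}x_j}{\sum_j r_{ji}}.
\end{align}
The layer returns a fixed point of this update, which is a zero of
$f(\mu,x)=\mu-T(\mu,x)$.

\subsection{Backward pass}

Implicit differentiation of $f=0$ gives
$\frac{\partial\mu}{\partial x}
=-\bigl[\frac{\partial f}{\partial\mu}\bigr]^{-1}\frac{\partial f}{\partial x}$,
and the approximate backward pass puts $I$ in place of
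$\frac{\partial f}{\partial\mu}$. The error in this substitution is
$\frac{\partial f}{\partial\mu}-I=-\frac{\partial T}{\partial\mu}$, so we need to
know how fast the new centers move when an old one does.

Let $c(j)$ be the index of the center nearest to $x_j$. The idea is to measure
the weights in $r_j$ relative to the weight of $c(j)$. The dominant weight then
equals $1$ and does not move at all, while every weight that can move is
exponentially small. This leads to the following result, proved in
Appendix~\ref{app:main}.

\begin{prop}\label{prop:main}
Assume \eqref{eq:L}. Let the clusters be separated, with
$d_{ji}-d_{j,c(j)}\ge\delta$ for all $j$ and all $i\ne c(j)$, and balanced, with
$\sum_j r_{ji}\ge\alpha n>0$ for all $i$. Then
\begin{align}\label{eq:new}
\left\|\frac{\partial f}{\partial\mu}-I\right\|_1
\le\rho:=\frac{4(K-1)L\beta e^{-\beta\delta}}{\alpha}.
\end{align}
In particular, if $L=1$ and $\beta\delta>\log\frac{2\beta K^2}{\alpha}$, then
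\begin{align}\label{eq:old}
\left\|\frac{\partial f}{\partial\mu}-I\right\|_1
\le\frac{K^2\beta e^{-\beta\delta}}{\frac12\alpha-K^2\beta e^{-\beta\delta}}.
\end{align}
\end{prop}

Inequality \eqref{eq:old} is Proposition~1 of \cite{wilder}. Inequality
\eqref{eq:new} is stronger and needs no lower bound on $\beta\delta$. Neither
requires $\mu$ to be a fixed point.

The Neumann series in \cite{wilder} actually bounds
$\bigl\|[\frac{\partial f}{\partial\mu}]^{-1}-I\bigr\|_1$ by the right side of
\eqref{eq:old}, and is not needed for the proposition as stated there. This
version also follows from \eqref{eq:new}; see Appendix~\ref{app:ext}.

\subsection{Role of the normalization}\label{sec:norm}

Some condition on the scale of $d$ is unavoidable. Replacing $(d,\beta,\delta)$
by $(Md,\beta/M,M\delta)$ with $M\ge1$ preserves $f$ and every hypothesis of
\eqref{eq:old} other than $L=1$, yet sends its right side to zero as
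$M\to\infty$.

In \cite{wilder}, the bound $L=1$ is attributed to the use of cosine similarity
with normalized inputs. It is valid when the similarity is differentiated as an
inner product. If the denominator of
$d(x,y)=-\langle x,y\rangle/(\|x\|_2\|y\|_2)$ is differentiated as well, the
gradient in $y$ has Euclidean length $\sin\theta/\|y\|_2$, where $\theta$ is the
angle between $x$ and $y$. So \eqref{eq:new} holds for this dissimilarity with
$L=1/\min_k\|\mu_k\|_2$. The next result, proved in Appendix~\ref{app:example},
shows that no argument can dispense with $L$ in this case.

\begin{prop}\label{prop:example}
Let $d(x,y)=-\langle x,y\rangle/(\|x\|_2\|y\|_2)$, $K=n=4$ and $\beta=10$. There
are inputs with $\|x_j\|_1\le1$ and fixed points $\mu$, separated with $\delta=1$
and balanced with $\alpha=\frac14$, at which
$\|\frac{\partial f}{\partial\mu}-I\|_1$ is arbitrarily large. These parameters
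satisfy $\beta\delta>\log\frac{2\beta K^2}{\alpha}$.
\end{prop}

\section{Conclusion}

The guarantee behind the approximate backward pass of \textsc{ClusterNet} comes
down to the stability of weighted averages. Seen this way, it can be proved
without a formula for the Jacobian of the update, a derivative of the softmax, or
a concentration lemma, and the constant improves as a result. The same approach
may be useful for other layers built from successive normalizations.

\appendix

\section{Proofs}

\subsection{The main bound}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a coordinate $\mu_k^\ell$, and let a prime denote the derivative with respect
to it. Keeping the indices $c(j)$ fixed, write the assignments in
\eqref{eq:update} as
\[
r_j=\frac{\sum_i w_{ji}e_i}{\sum_i w_{ji}},
\qquad
w_{ji}=\exp\bigl(-\beta(d_{ji}-d_{j,c(j)})\bigr).
\]
The weight $w_{j,c(j)}$ is identically $1$, so its derivative vanishes and
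$\sum_i w_{ji}\ge1$. For $i\ne c(j)$, at most one of $d_{ji}$ and $d_{j,c(j)}$
depends on $\mu_k$, so $|w_{ji}'|\le L\beta w_{ji}\le L\beta e^{-\beta\delta}$.
Applying Lemma~\ref{lem:avg} below to each $T_i$, whose total weight is at least
$\alpha n$, and then to each $r_j$, we get
\[
\sum_i\|T_i'\|_1
\le\frac{2}{\alpha n}\sum_{j}\sum_i|r_{ji}'|
\le\frac{4}{\alpha n}\sum_{j}\sum_i|w_{ji}'|
\le\frac{4(K-1)L\beta e^{-\beta\delta}}{\alpha}.
\]
The left side is the $\ell_1$ norm of column $(k,\ell)$ of
$\frac{\partial f}{\partial\mu}-I$, which proves \eqref{eq:new}. Inequality
\eqref{eq:old} follows because $4(K-1)\le K^2$ and, by the hypothesis on
$\beta\delta$, its denominator lies in $(0,\alpha)$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $m=\sum_a w_av_a/\sum_a w_a$ be an average of finitely many fixed vectors
with $\|v_a\|_1\le1$, whose weights $w_a>0$ depend on a real parameter. Wherever
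the weights are differentiable,
\[
\|m'\|_1\le\frac{2\sum_a|w_a'|}{\sum_a w_a}.
\]
\end{lemma}

\begin{proof}
Differentiating $\sum_a w_a(v_a-m)=0$ gives
\begin{align}\label{eq:avg}
\Bigl(\sum_a w_a\Bigr)m'=\sum_a w_a'(v_a-m).
\end{align}
Both $v_a$ and $m$ lie in the unit ball, so $\|v_a-m\|_1\le2$.
\end{proof}

This completes the proof of the main result. The rest of the appendix verifies
the side remarks.

\subsection{Two extensions}\label{app:ext}

\textbf{The inverse:} This step is standard (compare \cite[Lemma~2]{bolte}). Let
$J=\frac{\partial f}{\partial\mu}$ and suppose $\rho<1$. By \eqref{eq:new},
$\|Jv\|_1\ge(1-\rho)\|v\|_1$ for all $v$. Hence $J$ is invertible and
\[
\|J^{-1}-I\|_1=\|(I-J)J^{-1}\|_1\le\frac{\rho}{1-\rho}.
\]
Under the hypotheses of \eqref{eq:old}, we have
$\rho\le q:=2K^2\beta e^{-\beta\delta}/\alpha<1$. The bound is then at most
$q/(1-q)$, which is the right side of \eqref{eq:old}.

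\medskip\noindent
\textbf{Nonsmooth norms:} Let $d(x,y)=\|x-y\|$ for any norm with
$\|e_\ell\|\le L$ for all $\ell$. Then Proposition~\ref{prop:main} holds whenever
$\frac{\partial f}{\partial\mu}$ exists, even if $d$ is not differentiable there.
To see this, move $\mu_k^\ell$ by $h$ and mark the new values with tildes. In
place of \eqref{eq:avg}, use
\[
\Bigl(\sum_a w_a\Bigr)(\tilde m-m)=\sum_a(\tilde w_a-w_a)(v_a-\tilde m),
\]
which gives Lemma~\ref{lem:avg} for differences. For $i\ne c(j)$, the triangle
inequality gives
$|\tilde w_{ji}-w_{ji}|\le e^{-\beta\delta}(e^{L\beta|h|}-1)$. The same two
applications of the lemma now yield
\[
\|\tilde T-T\|_1\le\frac{4(K-1)}{\alpha}\,e^{-\beta\delta}
\bigl(e^{L\beta|h|}-1\bigr).
\]
Dividing by $|h|$ and letting $h\to0$ gives \eqref{eq:new}.

\subsection{The cosine example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
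For $0<t\le1$, take $x_1=-x_2=(1,0)$ and $x_3=-x_4=(0,t)$. Put
\[
Z=e^\beta+2+e^{-\beta},\qquad
\lambda=\frac{e^\beta-e^{-\beta}}{Z}\in(0,1),\qquad
\mu_i=\lambda x_i.
\]
Each point has cosine $1$ with its own center, $-1$ with the opposite center, and
$0$ with the other two. Thus $\delta=1$, and every row and column of $r$ is a
permutation of $(e^\beta,e^{-\beta},1,1)/Z$. It follows that $\sum_j r_{ji}=1$,
so $\alpha=\frac14$, and that $T_i=\lambda x_i=\mu_i$. Also
$\beta\delta=10>\log1280=\log\frac{2\beta K^2}{\alpha}$.

Now differentiate with respect to the first coordinate of
$\mu_3=(0,\lambda t)$. The cosines of $x_1,\dots,x_4$ with $\mu_3$ have
derivatives $\frac1{\lambda t},-\frac1{\lambda t},0,0$. Therefore
\[
r_{11}'=-\frac{\beta e^{\beta}}{\lambda tZ^2},\qquad
r_{21}'=\frac{\beta e^{-\beta}}{\lambda tZ^2},\qquad
r_{31}'=r_{41}'=0.
\]
By \eqref{eq:avg}, $T_1'=r_{11}'(1-\lambda)x_1-r_{21}'(1+\lambda)x_1$, and so
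\[
\left\|\frac{\partial f}{\partial\mu}-I\right\|_1\ge\|T_1'\|_1
=\frac{\beta\bigl(e^\beta(1-\lambda)+e^{-\beta}(1+\lambda)\bigr)}{\lambda Z^2}
\cdot\frac1t.
\]
The first factor is positive and independent of $t$, so the right side tends to
infinity as $t\to0$.
\end{proof}

\end{document}
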